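# Sharp Recovery Thresholds for Multi-Step Inertial Hard Thresholding over General Signal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial terms are often added to iterative hard thresholding, but at the exact sparsity level the known restricted isometry guarantees are no better than those without inertia. We determine what $d$ inertial terms can achieve when thresholding is the projection onto an arbitrary closed signal model. Let $\kappa$ be the ratio of an upper to a lower restricted eigenvalue, of orders $2k$ and $(d+3)k$ in the $k$-sparse case. If inertia also shifts the point where the gradient is evaluated, explicit constant parameters give stable linear convergence whenever $\kappa<d+3$. At $\kappa=d+3$, no parameters recover all binary sparse signals. For real sparse signals, the threshold is $d+O(\sqrt d)$. If the gradient is evaluated at the current iterate, as in heavy-ball algorithms, inertia saturates: with constant parameters, any number of terms and restricted eigenvalues of sufficiently high order, the threshold over all closed models in Hilbert space is exactly $\kappa=1+\pi$.

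**Keywords.** Compressed sensing; Hard thresholding algorithm; Multi-step inertia; Restricted isometry property; Sharp threshold.

**2020 MSC.** 65K05, 90C26, 94A12.

## 1. Introduction

### 1.1. Research background

Hard thresholding algorithms recover a sparse signal by alternating a gradient step with a projection. They are cheap and produce iterates of the prescribed sparsity, but their guarantees require a well-conditioned measurement matrix. A common remedy is to add differences of previous iterates, called inertial terms. This paper asks how much ill-conditioning each such term allows the algorithm to tolerate.

### 1.2. Problem model and solutions

Let $y=Ax+v$, where $v$ is the measurement error and $x$ belongs to a closed set $\Sigma$, the *signal model*. We consider

$$\min\|y-Az\|^2\quad\text{subject to}\quad z\in\Sigma. \tag{1.1}$$

The main example is the *sparse model* of all $k$-sparse vectors in $\mathbb R^n$. Other examples are the *binary model* of all $0$–$1$ vectors with exactly $k$ ones, and the matrices of rank at most $k$.

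For the sparse model, $\ell_1$ minimization succeeds under the sharp condition $\delta_{tk}<\sqrt{1-1/t}$, $t\ge4/3$, on the restricted isometry constant [4]. This bound tends to one as the order grows. We ask whether the same is possible with one gradient and one projection onto $\Sigma$ per iteration, and a fixed number of stored iterates.

### 1.3. Algorithms

Iterative hard thresholding (IHT) [3] is the iteration $x^{p+1}=\mathscr H_k(x^p+\alpha A^T(y-Ax^p))$, where $\mathscr H_k$ keeps the $k$ entries of largest modulus. Hard thresholding pursuit (HTP) [6] adds a least squares step on the selected support. IHT succeeds if $\delta_{3k}<1/2$ [7], and Zhao and Luo [22] raised this bound to $(\sqrt5-1)/2\approx0.618$. Blumensath [2] treated unions of subspaces, also for condition numbers below an absolute constant. Larger condition numbers $\kappa$ have been handled by keeping more entries, namely $O(\kappa^2k)$ in [11, 15] and $O(\kappa k)$ in [1].

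One inertial term was studied in [12, 16, 19]. Hu, Zhang, Zhang, Zheng and Duan [10] proposed the two-step algorithms A²IHT and A²HTP, which threshold the vector

$$u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1})+\gamma(x^{p-1}-x^{p-2}). \tag{1.2}$$

Their guarantee for A²IHT requires $\delta_{3k}<0.32$. To our knowledge, no published analysis shows that inertia enlarges the admissible range at the exact sparsity level.

We allow $d$ inertial terms and prove the following results. The restricted condition number $\kappa$ is defined in Section 2.

- If inertia also acts on the gradient point, every model is recovered when $\kappa<d+3$ (Theorem 3.3). For sparse signals, $\delta_{(d+3)k}<(d+2)/(d+4)$ suffices.
- The value $d+3$ is exact for the binary model and asymptotically exact for the sparse model, even with adaptive parameters (Theorem 3.4).
- For the heavy-ball form (1.2), extended to any number of terms with constant parameters, the threshold over all closed models is exactly $1+\pi$ (Theorem 3.5). On the sparse model, this form fails on some matrix with restricted isometry constant $\sqrt{2/3}$ or less (Theorem 3.6).
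- The infimum of the linear rates that constant parameters can guarantee on all closed models, with $d$ unrestricted, is $(\kappa-1)/(\kappa+1)$ (Theorem 3.7).

The general form of our iteration is that of Liang, Fadili and Peyré [14]. The convergence proof combines the projection inequality used in [7] with the circle criterion of control theory, in the spirit of [13]. The lower bound $1+\pi$ uses duality with multipliers of Zames–Falb type [21]; see [8, 17] for related constructions of nonconvergent trajectories. The conformal mapping step in Theorem 3.6 is the classical gain margin argument; see [20].

## 2. Preliminaries

### 2.1. Notation

The model $\Sigma$ is a nonempty closed subset of a real Hilbert space, and $A$ is a bounded linear operator with adjoint $A^T$. The set of points of $\Sigma$ nearest to $u$ is $\mathscr P_\Sigma(u)$. In infinite dimensions, it is assumed nonempty wherever the algorithm needs it.

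For $u\in\mathbb R^n$, $\mathscr L_k(u)$ is the index set of $k$ entries of largest modulus. The indicator vector of a set $S$ is $\mathbf 1_S$. For a function $F$ on the unit circle, we write $\oint F=\frac1{2\pi}\int_0^{2\pi}F(e^{i\omega})\,d\omega$.

### 2.2. Definition and lemmas

**Definition 2.1.** For an integer $t\ge2$, let

$$\Sigma_t=\Big\{\sum_{i=1}^t\xi_iz_i:\ z_i\in\Sigma,\ \xi_i\in\mathbb R,\ \sum_{i=1}^t\xi_i=0\Big\}.$$

For $0<\mu<L$, we say that $A$ satisfies $\mathrm{RIP}(\mu,L;t,s)$ if

$$\|Aw\|^2\ge\mu\|w\|^2\quad(w\in\Sigma_t),\qquad\|Aw\|^2\le L\|w\|^2\quad(w\in\Sigma_s).$$

Throughout, $\kappa=L/\mu$ and $\delta=(\kappa-1)/(\kappa+1)$.

In the sparse model, the elements of $\Sigma_t$ are $tk$-sparse. Hence $\delta_{tk}\le\delta$ implies $\mathrm{RIP}(1-\delta,1+\delta;t,s)$ for $2\le s\le t$.

We need three classical results.

**Lemma 2.2** (Fejér–Riesz; see [9]). *A nonnegative real cosine polynomial of degree at most $N$ equals $|f(e^{i\omega})|^2$ for a real polynomial $f$ of degree at most $N$.*

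**Lemma 2.3** [9]. *For $0<\rho<1$, the eigenvalues of $T_N(\rho)=(\rho^{|i-j|})_{0\le i,j<N}$ lie in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. As $N\to\infty$, the extreme eigenvalues converge monotonically to the endpoints.*

**Lemma 2.4** (Wiener–Hopf factorization [5, Section XVIII.3]). *Let $Z(\zeta)=1-\sum_{j\ne0}\nu_j\zeta^j$ be a finite sum over integers $j$, with $\nu_j\ge0$ and $Z(1)>0$. Then*

$$Z(\zeta)=\chi\,(1-U(\zeta))(1-V(1/\zeta)),$$

*where $\chi>0$, and $U,V$ are polynomials with nonnegative coefficients such that $U(0)=V(0)=0$ and $U(1),V(1)<1$.*

## 3. Main Results

### 3.1. Algorithms

**Algorithm 3.1.** The $d$-step inertial hard thresholding algorithm

**Step 1.** Input $(A,y,\Sigma)$, a step size $\alpha>0$, real parameters $a_0,\dots,a_d$ and $c_0,\dots,c_d$ with $\sum a_j=\sum c_j=1$, and initial points $x^{-d},\dots,x^0\in\Sigma$.

**Step 2.** At $x^p$, set

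$$u^p=\sum_{j=0}^da_jx^{p-j}+\alpha A^T\Big(y-A\sum_{j=0}^dc_jx^{p-j}\Big). \tag{3.1}$$

**Step 3.** Choose $x^{p+1}\in\mathscr P_\Sigma(u^p)$. In the sparse model, $x^{p+1}=\mathscr H_k(u^p)$.

**Step 4.** Return to Step 2 until a stopping rule is met.

Both sums in (3.1) are inertial extrapolations. For example,

$$\sum_{j=0}^da_jx^{p-j}=x^p+\sum_{j=1}^d\beta_j(x^{p-j+1}-x^{p-j}),\qquad\beta_j=-(a_j+\dots+a_d).$$

The parameters are of *heavy-ball type* if $c_1=\dots=c_d=0$. For $d=2$, this gives (1.2).

We associate with the parameters the polynomials

$$P_\lambda(\zeta)=1-\sum_{j=0}^d(a_j-\alpha\lambda c_j)\zeta^{j+1},\qquad P_\lambda(1)=\alpha\lambda. \tag{3.2}$$

### 3.2. Lemmas

The first lemma lets us design $P_\mu$ and $P_L$ separately.

**Lemma 3.1.** *Let $P_\mu=1+\sum_{j=1}^{d+1}p_j^\mu\zeta^j$ and $P_L=1+\sum_{j=1}^{d+1}p_j^L\zeta^j$ be real polynomials with $P_L(1)=\kappa P_\mu(1)>0$. They are the polynomials (3.2) of the admissible parameters*

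$$\alpha=\frac{P_\mu(1)}\mu,\qquad\alpha c_j=\frac{p^L_{j+1}-p^\mu_{j+1}}{L-\mu},\qquad a_j=\mu\alpha c_j-p^\mu_{j+1}. \tag{3.3}$$

*These are of heavy-ball type if $P_L-P_\mu$ is a constant multiple of $\zeta$.*

*Proof.* Substitution gives (3.2) for $\lambda=\mu,L$. Moreover,

$$\sum_j\alpha c_j=\frac{P_L(1)-P_\mu(1)}{L-\mu}=\alpha,\qquad\sum_ja_j=\mu\alpha-(P_\mu(1)-1)=1.$$

The last assertion follows from (3.3). □

The next lemma is a circle criterion that uses $A$ only on combinations of $x$ and $d+2$ consecutive iterates.

**Lemma 3.2.** *Let $0<\rho<1$, and let $f,g$ be real polynomials of degree at most $d+1$ such that*

$$2\operatorname{Re}P_L(\zeta/\rho)-1=|f(\zeta)|^2,\qquad2\operatorname{Re}P_\mu(\zeta/\rho)-1=|g(\zeta)|^2\qquad(|\zeta|=1). \tag{3.4}$$

*Suppose that $A$ satisfies $\mathrm{RIP}(\mu,L;d+3,s)$, where either $s=d+3$, or $s=2$ and $g$ is a constant multiple of $\rho-\zeta$. If $x\in\Sigma$ and $y=Ax+v$, then every sequence generated by Algorithm 3.1 satisfies*

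$$\|x^p-x\|\le\sqrt{2/\sigma}\,R\,\rho^p+\frac{2\alpha\sqrt L}{\sigma(1-\rho)}\|v\|\qquad(p\ge1). \tag{3.5}$$

*Here $R=\sum_{j=0}^d\|x^{-j}-x\|$, and $\sigma>0$ is the smaller of the squared leading coefficients of $f$ and $g$.*

*Proof.* Put $e^q=x^q-x$ and define the symmetric bilinear forms

$$B_L(w,w')=\frac{\langle Aw,Aw'\rangle-\mu\langle w,w'\rangle}{L-\mu},\qquad B_\mu(w,w')=\frac{L\langle w,w'\rangle-\langle Aw,Aw'\rangle}{L-\mu}.$$

We write $B(w)$ for $B(w,w)$. Then $B_L(w)+B_\mu(w)=\|w\|^2$. Also $B_L\ge0$ on $\Sigma_{d+3}$ and $B_\mu\ge0$ on $\Sigma_s$.

First, for $q\ge1$, Step 3 gives $\|x^q-u^{q-1}\|\le\|x-u^{q-1}\|$, that is,

$$\|e^q\|^2\le2\langle e^q,u^{q-1}-x\rangle.$$

By (3.1),

$$u^{q-1}-x=\sum_{j=0}^d(a_jI-\alpha c_jA^TA)e^{q-1-j}+\alpha A^Tv.$$

Since the coefficients $p_j^\lambda$ of $P_\lambda$ are affine in $\lambda$, and $e^q\in\Sigma_2$, we obtain

$$\|e^q\|^2+2\sum_{j=1}^{d+1}\big(p_j^LB_L+p_j^\mu B_\mu\big)(e^q,e^{q-j})\le2\alpha\sqrt L\,\|e^q\|\,\|v\|. \tag{3.6}$$

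Second, comparing coefficients in (3.4) gives

$$\sum_if_i^2=\sum_ig_i^2=1,\qquad\rho^{-j}p_j^L=\sum_if_if_{i+j},\qquad\rho^{-j}p_j^\mu=\sum_ig_ig_{i+j}.$$

Hence every finitely supported sequence of vectors $h=(h^q)_{q\in\mathbb Z}$ satisfies

$$\begin{aligned}\mathcal Q(h)&:=\sum_q\Big[\|h^q\|^2+2\sum_{j=1}^{d+1}\rho^{-j}\big(p_j^LB_L+p_j^\mu B_\mu\big)(h^q,h^{q-j})\Big]\\&=\sum_r\Big[B_L\Big(\sum_if_ih^{r-i}\Big)+B_\mu\Big(\sum_ig_ih^{r-i}\Big)\Big].\end{aligned} \tag{3.7}$$

For $p\ge0$, let $h_p$ be the sequence with entries $\rho^{-q}e^q$ for $-d\le q\le p$ and zero otherwise. Multiplying (3.6) by $\rho^{-2q}$ and summing yields

$$\mathcal Q(h_p)\le\mathcal Q(h_0)+2\alpha\sqrt L\,\|v\|\sum_{q=1}^p\rho^{-2q}\|e^q\|. \tag{3.8}$$

Third, for $h=h_p$, every term in the second line of (3.7) is nonnegative. Indeed, each argument is a combination of at most $d+2$ errors, so it lies in $\Sigma_{d+3}$. If $g$ is a multiple of $\rho-\zeta$, the argument of $B_\mu$ is a multiple of $x^r-x^{r-1}$ or of a single error, so it lies in $\Sigma_2$. Keeping only the $B_L$ term with $r=p+\deg f$ and the $B_\mu$ term with $r=p+\deg g$, we get

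$$\mathcal Q(h_p)\ge\sigma\rho^{-2p}\big(B_L(e^p)+B_\mu(e^p)\big)=\sigma\rho^{-2p}\|e^p\|^2. \tag{3.9}$$

On the span of the initial errors, $\sqrt{B_L}$ is a seminorm and $B_\mu(w)\le\|w\|^2$. Also $B_L(e^q)\le\|e^q\|^2$, because $B_\mu(e^q)\ge0$. Minkowski's inequality in (3.7) therefore gives $\mathcal Q(h_0)\le2R^2$.

Finally, let $M=\max_{1\le q\le p}\rho^{-q}\|e^q\|$. Applying (3.8) and (3.9) at a maximizing index, we find

$$\sigma M^2\le2R^2+\frac{2\alpha\sqrt L\,\|v\|\,\rho^{-p}}{1-\rho}\,M.$$

Solving for $M$ and using $\|e^p\|\le\rho^pM$ proves (3.5). □

### 3.3. Analysis of the $d$-step inertial algorithm

We take $|f|^2$ to be the Fejér kernel.

**Theorem 3.3.** *Let $d\ge0$, let $\Sigma$ be any model, and let $A$ satisfy $\mathrm{RIP}(\mu,L;d+3,2)$ with*

$$\kappa<d+3.$$

*Let $\rho\in(0,1)$ be the unique solution of*

$$(1+\rho^2)\sum_{j=0}^{d+1}\Big(1-\frac j{d+2}\Big)\rho^j=\kappa, \tag{3.10}$$

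*and define the parameters by (3.3) from*

$$P_L(\zeta)=\sum_{j=0}^{d+1}\Big(1-\frac j{d+2}\Big)(\rho\zeta)^j,\qquad P_\mu(\zeta)=1-\frac{\rho^2}{1+\rho^2}\,\zeta.$$

*If $x\in\Sigma$ and $y=Ax+v$, then every sequence generated by Algorithm 3.1 satisfies*

$$\|x^p-x\|\le C_1\rho^p+C_2\|v\|,$$

*where*

$$C_1=\sqrt{2(d+2)}\sum_{j=0}^d\|x^{-j}-x\|,\qquad C_2=\frac{2(d+2)\sqrt L}{\mu(1-\rho)}.$$

*Moreover, $\rho\le1-1/(2\kappa)$ if $d+2\ge4\kappa$.*

*Proof.* The left side of (3.10) increases strictly from $1$ to $d+3$ on $[0,1]$, so $\rho$ exists and is unique. Equation (3.10) says that $P_L(1)=\kappa P_\mu(1)$. Thus Lemma 3.1 applies, and $\alpha\le1/\mu$.

Condition (3.4) holds with

$$f(\zeta)=\frac{1+\zeta+\dots+\zeta^{d+1}}{\sqrt{d+2}},\qquad g(\zeta)=\frac{\rho-\zeta}{\sqrt{1+\rho^2}}.$$

Here $\sigma=1/(d+2)$, and Lemma 3.2 gives the estimate.

For the last assertion, put $r=1-1/(2\kappa)$. Adding nonpositive terms gives

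$$\sum_{j=0}^{d+1}\Big(1-\frac j{d+2}\Big)r^j\ge\sum_{j=0}^\infty\Big(1-\frac j{d+2}\Big)r^j\ge2\kappa-\frac{4\kappa^2}{d+2}\ge\kappa.$$

Hence $\rho\le r$. □

If $x$ is not sparse, the theorem applies to $\mathscr H_k(x)$ with the error $v+A(x-\mathscr H_k(x))$.

Next, we show that the bound $d+3$ cannot be improved. We allow the more general update

$$u^p=\sum_{j=0}^d\big[a_j^p\,x^{p-j}+b_j^p\,A^T(y-Ax^{p-j})\big], \tag{3.11}$$

whose real coefficients may depend on $p$ and on the data in any way. Ties in the selection of entries are broken in favor of smaller indices.

**Theorem 3.4.** *Let $d\ge0$, $k\ge1$, $t=d+3$ and $n=tk$. Let $S$ consist of the last $k$ indices and $D$ of the others. Take $x=\mathbf 1_S$, $y=Ax$, and any initial points in the model that are supported in $D$. In each case below, there is a matrix $A\in\mathbb R^{n\times n}$ such that all iterates vanish on $S$, whatever the coefficients in (3.11).*

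*(i) The model is binary, $x^{p+1}$ is the projection of $u^p$, and $A^TA$ has only the eigenvalues $1$ and $d+3$.*

*(ii) The model is sparse, $x^{p+1}$ is any vector supported in $\mathscr L_k(u^p)$, and $A$ satisfies $\mathrm{RIP}(\mu,L;d+3,2)$ with $\kappa=(\sqrt{d+3}+\sqrt2)^2$.*

*(iii) The model and the iteration are as in (ii), and $\delta_n=\sqrt{(d+2)/(d+3)}$.*

*Proof.* In each case we construct $A$ so that, for every $z\in\Sigma$ supported in $D$,

$$A^T(y-Az)=\xi(z)\mathbf 1_{D\cup S}-\tau z \tag{3.12}$$

with scalars $\xi(z)$ and $\tau$.

This suffices. Suppose that $x^p,\dots,x^{p-d}$ are supported in $D$. They use at most $(d+1)k$ of its $(d+2)k$ indices. By (3.11) and (3.12), $u^p$ takes one common value on $S$ and on the unused indices of $D$. At least $k$ unused indices precede $S$, so no index of $S$ is selected. This applies both to $\mathscr L_k$ and to the binary projection, which selects the $k$ largest entries. The claim follows by induction.

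*Case (i).* Let $h=\mathbf 1_S-\mathbf 1_D/(t-1)$, and choose $A$ with

$$A^TA=tI-(t-1)\frac{hh^T}{\|h\|^2}.$$

The eigenvalues are $1$ and $t$. For $z\in\Sigma$ supported in $D$, we have $\langle h,x-z\rangle=k+k/(t-1)=\|h\|^2$. Hence

$$A^TA(x-z)=t(x-z)-(t-1)h=\mathbf 1_{D\cup S}-tz.$$

*Cases (ii) and (iii).* For $\tau\ge1$, put $\ell(z)=\frac1k\sum_{j\in D}z_j$ and define

$$(Az)_j=\sqrt\tau\,z_j\quad(j\in D),\qquad(Az)_i=z_i+\ell(z)\quad(i\in S).$$

Then $y=\mathbf 1_S$, and (3.12) holds with $\xi(z)=1-\ell(z)$.

The matrix $A^TA$ acts as $\tau$ on the zero-sum vectors supported in $D$, and as $1$ on those supported in $S$. In the basis of the normalized vectors $\mathbf 1_S,\mathbf 1_D$, its remaining block is

$$\begin{pmatrix}1&\sqrt{t-1}\\\sqrt{t-1}&t-1+\tau\end{pmatrix}.$$

The characteristic polynomial $\lambda^2-(t+\tau)\lambda+\tau$ is negative at $1$ and at $\tau$. Its roots are therefore the extreme eigenvalues of $A^TA$.

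For $\tau=t$, the roots are $t(1\pm\sqrt{1-1/t})$. Dividing $A$ by $\sqrt t$ preserves the form (3.12) and proves (iii).

In general, the smaller root is at least $\mu:=\tau/(t+\tau)$. For $2k$-sparse $z$,

$$\|Az\|^2=\tau\sum_{j\in D}z_j^2+\sum_{i\in S}z_i^2+\frac1k\Big(\sum_{i=1}^nz_i\Big)^2-\frac1k\Big(\sum_{i\in S}z_i\Big)^2\le(\tau+2)\|z\|^2.$$

With $L=\tau+2$ and $\tau=\sqrt{2t}$, we get $L/\mu=(\sqrt t+\sqrt2)^2$. This proves (ii). □

Cases (ii) and (iii) include the zero initialization and all pursuit variants, in particular A²HTP.

For the projection algorithms, the tie rule only matters at the endpoints. In (i), raising the larger eigenvalue slightly makes the comparison strict whenever $\sum_jb_j^p>0$. In (ii) and (iii), replacing $\ell$ by $(1+\eta)\ell$ with $\eta>0$ makes the unused entries $1+\eta$ times those on $S$. Then $\mathscr H_k(u^p)$ vanishes on $S$ under every tie rule.

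### 3.4. Analysis of the heavy-ball type algorithms

We now return to the form (1.2), with any number of inertial terms.

**Theorem 3.5.** *(i) If $\kappa<1+\pi$, there are $d$, parameters of heavy-ball type, and constants $\rho\in(0,1)$ and $\sigma>0$, all depending only on $\mu$ and $L$, such that (3.5) holds for every model, every $x\in\Sigma$, and every $A$ satisfying $\mathrm{RIP}(\mu,L;d+3,d+3)$.*

*(ii) If $\kappa\ge1+\pi$, then for every $d$ and all parameters of heavy-ball type, there are a Hilbert space, a closed model $\Sigma$, a signal $x\in\Sigma$, and an operator $A$ with $\mu I\preceq A^TA\preceq LI$, such that Algorithm 3.1 with $y=Ax$ admits a sequence with $\|x^p-x\|=1$ for all $p$.*

*Proof.* (i) For $\eta>0$, the Weierstrass theorem gives a cosine polynomial $W$ with

$$|\cos\omega|\le W(\omega)\le|\cos\omega|+\eta.$$

Its mean $\overline W$ lies in $[2/\pi,2/\pi+\eta]$. Choose $d\ge0$ with $\deg W\le d+1$, and let $F_\pm$ be the real polynomials with

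$$\operatorname{Re}F_\pm(e^{i\omega})=\frac12+\frac{W(\omega)\pm\cos\omega}{2\overline W}.$$

Then $F_\pm(0)=1$ and $F_+-F_-=\zeta/\overline W$. By the minimum principle, $\operatorname{Re}F_\pm\ge1/2$ on the closed unit disc. Moreover,

$$\frac{F_+(1)}{F_-(1)}=1+\frac2{\overline W+W(0)-1}\ge1+\frac2{2/\pi+2\eta}>\kappa$$

for small $\eta$. Hence $F_+(\rho)=\kappa F_-(\rho)$ for some $\rho\in(0,1)$. Set $P_L(\zeta)=F_+(\rho\zeta)$ and $P_\mu(\zeta)=F_-(\rho\zeta)$. Lemmas 3.1, 2.2 and 3.2 give the assertion.

(ii) We take $x=0$. If $\alpha\mu\le1/2$, let $\Sigma=\{0,1\}\subset\mathbb R$ and $A=\sqrt\mu$. The constant sequence $x^p=1$ is admissible, since $u^p=1-\alpha\mu\ge1/2$.

We may thus assume $\alpha\mu>1/2$, so that

$$\epsilon:=\frac{\alpha(L-\mu)}2>\frac{\kappa-1}4\ge\frac\pi4.$$

Let $Q=1-P_{(\mu+L)/2}$. Since the parameters are of heavy-ball type,

$$1-P_\mu=Q+\epsilon\zeta,\qquad1-P_L=Q-\epsilon\zeta,\qquad Q(0)=0. \tag{3.13}$$

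*First, we reduce the problem to finding a measure.* For a probability measure $\Phi$ on $\Omega=\{|\zeta|=1\}\times\{\mu,L\}$ and $j\in\mathbb Z$, put

$$\Gamma_j(\Phi)=\operatorname{Re}\int_\Omega(1-P_\lambda(\zeta))\,\zeta^j\,d\Phi(\zeta,\lambda).$$

Suppose that

$$\Gamma_0(\Phi)\ge\tfrac12,\qquad\Gamma_0(\Phi)\ge\Gamma_j(\Phi)\quad(j\ne0). \tag{3.14}$$

Regard the complex space $L^2(\Phi)$ as a real Hilbert space, and let $A$ be multiplication by $\sqrt\lambda$. Let $\Sigma$ consist of $0$ and the closure of the unit vectors $w^q=\zeta^{-q}$, $q\in\mathbb Z$.

If $x^{p-j}=w^{p-j}$ for $0\le j\le d$, then $u^p=(1-P_\lambda)w^{p+1}$. Hence $\langle u^p,w^{p+1+j}\rangle=\Gamma_j(\Phi)$ for all $j$. By (3.14), $w^{p+1}\in\mathscr P_\Sigma(u^p)$. Thus $x^p=w^p$ is the required sequence.

*Second, we dualize (3.14).* The probability measures on $\Omega$ form a weak-* compact convex set, and each $\Gamma_j$ is continuous and affine. It therefore suffices to satisfy every finite subfamily of (3.14).

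Give finitely many constraints $\Gamma_0-\Gamma_j\ge0$ weights $\nu_j\ge0$ with $\sum\nu_j\le1$, and give the remaining weight to $\Gamma_0-\frac12\ge0$. Put $Z=1-\sum_j\nu_j\zeta^j$. By the minimax theorem [18], it suffices to find, for each such $Z$, a nonzero finite positive measure $\Phi$ with

$$\operatorname{Re}\int_\Omega(1-P_\lambda)Z\,d\Phi\ge\tfrac12Z(1)\,\Phi(\Omega). \tag{3.15}$$

The maximum of the weighted sum over probability measures is continuous in the weights, so we may assume $Z(1)>0$.

*Third, we choose $\Phi$ so that $Q$ drops out.* Factor $Z$ by Lemma 2.4, and write $U_1=U(1)$ and $V_1=V(1)$. Put

$$\phi=\frac1{|1-V|^2},\qquad H=\frac{1-U}{1-V}=1+\sum_{j\ge1}H_j\zeta^j,\qquad I=\oint|\operatorname{Re}(\zeta H)|.$$

On the unit circle, $\phi Z=\chi H$. Let $\Phi$ have density $\phi$ with respect to $d\omega/2\pi$, with $\lambda=\mu$ where $\operatorname{Re}(\zeta H)\ge0$ and $\lambda=L$ elsewhere. The function $QH$ is analytic on the closed disc and vanishes at $0$, so $\oint QH=0$. By (3.13), the left side of (3.15) equals $\chi\epsilon I$.

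For the right side, we have

$$(1-V_1^2)\oint\phi\le\oint\frac{1-|V|^2}{|1-V|^2}=\operatorname{Re}\oint\frac{1+V}{1-V}=1.$$

Hence $Z(1)\Phi(\Omega)\le\chi(1-U_1)/(1+V_1)$. Since $\epsilon>\pi/4$, it remains to prove

$$I\ge\frac2\pi\cdot\frac{1-U_1}{1+V_1}. \tag{3.16}$$

*Case 1: $V_1\ge1/2$.* Testing against $\cos\omega$ gives

$$I\ge\oint\operatorname{Re}(\zeta H)\cos\omega=\frac12>\frac4{3\pi},$$

which implies (3.16).

*Case 2: $V_1<1/2$.* We test against $\operatorname{sgn}\cos\omega$. For $r\ge1$,

$$\oint\cos(r\omega)\operatorname{sgn}\cos\omega=\frac{2\sin(r\pi/2)}{\pi r}.$$

This equals $2/\pi$ for $r=1$, and has modulus at most $2/(3\pi)$ for $r\ge2$. From $H-1=(V-U)/(1-V)$, we get $\sum_{j\ge1}|H_j|\le(U_1+V_1)/(1-V_1)$. Since $3(1-V_1)\ge1+V_1$,

$$I\ge\frac2\pi\Big(1-\frac{U_1+V_1}{3(1-V_1)}\Big)\ge\frac2\pi\Big(1-\frac{U_1+V_1}{1+V_1}\Big)=\frac2\pi\cdot\frac{1-U_1}{1+V_1}.$$

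This proves (3.16) and the theorem. □

Any finite part of the trajectory in (ii) can be realized with a finite model in finite dimensions. One keeps finitely many $w^q$ and restricts to the span of their components in the two eigenspaces of $A$. Thus no dimension-free estimate of the form (3.5) holds for all finite models either.

A particular model may have a larger threshold than $1+\pi$. On the sparse model, heavy-ball inertia still saturates.

**Theorem 3.6.** *Let $k\ge1$. For every $d$ and all parameters of heavy-ball type, there are a matrix $A\in\mathbb R^{2k\times2k}$ with $\|A^TA-I\|\le\sqrt{2/3}$, a $k$-sparse signal $x$, and a sequence generated by Algorithm 3.1 on the sparse model with $y=Ax$ that does not converge to $x$.*

*Proof.* Let $\delta=\sqrt{2/3}$, so that $\delta/(1-\delta^2)=2/\delta$.

*Case 1: $\alpha\le\delta/(1-\delta^2)$.* Using blocks of size $k$, take

$$A^TA=\begin{pmatrix}I&\delta I\\\delta I&I\end{pmatrix},\qquad x=\begin{pmatrix}0\\\mathbf 1\end{pmatrix},\qquad z=\begin{pmatrix}\delta\mathbf 1\\0\end{pmatrix}. \tag{3.17}$$

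If all stored iterates equal $z$, then $u^p$ has the blocks $\delta\mathbf 1$ and $\alpha(1-\delta^2)\mathbf 1$. Hence $z$ is a fixed point.

*Case 2: $\alpha>2/\delta$.* We claim that $P_\lambda=P_1+\alpha(\lambda-1)\zeta$ has a zero $\zeta_0$ in the open unit disc for some $\lambda\in[1-\delta,1+\delta]$.

Otherwise, $P_1(\zeta)/(\alpha\delta\zeta)$ omits $[-1,1]$ on the disc. The map $J(w)=(w+1/w)/2$ sends the disc conformally onto the complement of $[-1,1]$ in the Riemann sphere. Thus $J^{-1}(P_1(\zeta)/(\alpha\delta\zeta))$ maps the disc into itself, fixes $0$, and has derivative $\alpha\delta/2>1$ there. This contradicts the Schwarz lemma.

Now take $A=\sqrt\lambda\,I$ and $x=0$. The vectors $x^p=(\operatorname{Re}\zeta_0^{-p},0,\dots,0)$ satisfy the iteration and are unbounded. □

### 3.5. Analysis of the convergence rate

We again allow general constant parameters. For $0\le\rho\le1$, put

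$$K_d(\rho)=\frac{1+\lambda_{\max}(T_{d+2}(\rho))}{1+\lambda_{\min}(T_{d+2}(\rho))}.$$

This function is continuous, with $K_d(0)=1$ and $K_d(1)=d+3$. For $\kappa<d+3$, let $\rho_d$ be the smallest solution of $K_d(\rho)=\kappa$.

**Theorem 3.7.** *(i) If $\kappa<d+3$, there are parameters for which (3.5) holds with $\rho=\rho_d$, for every model, every $x\in\Sigma$, and every $A$ satisfying $\mathrm{RIP}(\mu,L;d+3,d+3)$. The rate $\rho_d$ is nonincreasing in $d$ and tends to $\delta$. For fixed $d$ and $\delta\to0$,*

$$\rho_d=\frac\delta{\cos\frac\pi{d+3}}+O(\delta^2).$$

*(ii) Let $0<\rho<\delta$. For every $d$ and all parameters, there are a compact model $\Sigma\subset\ell^2$, a signal $x\in\Sigma$, an operator $A=\sqrt\lambda\,I$ with $\lambda\in\{\mu,L\}$, and initial points at distance $1$ from $x$, such that Algorithm 3.1 with $y=Ax$ gives $\|x^p-x\|\ge\rho^p$ for all $p\ge0$.*

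*Proof.* (i) Let $\rho=\rho_d$. Let $(f_i)$ and $(g_i)$ be unit eigenvectors of $T_{d+2}(\rho)$ for its largest and smallest eigenvalues. Define

$$p_j^L=\rho^j\sum_if_if_{i+j},\qquad p_j^\mu=\rho^j\sum_ig_ig_{i+j}.$$

Then (3.4) holds, $2P_L(1)=1+\lambda_{\max}$, and $2P_\mu(1)=1+\lambda_{\min}$. Lemmas 3.1 and 3.2 give the estimate.

By Lemma 2.3, $K_d(\rho)$ increases to $(1+\rho)/(1-\rho)$ as $d\to\infty$. This gives the monotonicity and the limit of $\rho_d$.

Finally, $T_{d+2}(\rho)=I+\rho E+O(\rho^2)$, where $E$ is the adjacency matrix of a path on $d+2$ vertices. Its extreme eigenvalues are $\pm2\cos\frac\pi{d+3}$. Thus $K_d(\rho)=1+2\rho\cos\frac\pi{d+3}+O(\rho^2)$, while $\kappa=1+2\delta+O(\delta^2)$.

(ii) Since $\kappa>(1+\rho)/(1-\rho)$, either $\alpha\mu<1/(1+\rho)$ or $\alpha L>1/(1-\rho)$. Accordingly, set

$$(\lambda,\theta)=\Big(\mu,\frac{1+\rho}{2\rho}\Big)\qquad\text{or}\qquad(\lambda,\theta)=\Big(L,-\frac{1-\rho}{2\rho}\Big).$$

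In both cases, $2\theta(1-\alpha\lambda)>1$. By Lemma 2.3, $(1-\theta)I+\theta T_N(\rho)$ is positive semidefinite for every $N$. Hence there are vectors $w^0,w^1,\dots\in\ell^2$ with

$$\|w^q\|=\rho^q,\qquad\langle w^i,w^q\rangle=\theta\rho^{2q}\quad(i<q).$$

Let $\Sigma=\{0,w^0,w^1,\dots\}$ and $x=0$, and let all initial points equal $w^0$.

Suppose that the stored iterates at step $p$ lie in $\{w^0,\dots,w^p\}$. Then $u^p$ is a combination of these vectors with total weight $1-\alpha\lambda$. For $q>p$, it follows that

$$\|u^p-w^q\|^2=\|u^p\|^2-\big(2\theta(1-\alpha\lambda)-1\big)\rho^{2q}.$$

So $w^{p+1}$ is strictly closer to $u^p$ than $0$ and every later $w^q$. Therefore $x^{p+1}\in\{w^0,\dots,w^{p+1}\}$, and induction completes the proof. □

## 4. Examples and Comparison

This section evaluates the formulas of Section 3. No simulations are reported.

### 4.1. Sparse signal recovery

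| $d$ | Recovery if $\delta_{(d+3)k}$ is below (Theorem 3.3) | Failure of all parameters at (Theorem 3.4) | $\lim_{\delta\to0}\rho_d/\delta$ (Theorem 3.7) |
|---|---|---|---|
| 0 | 0.500 | 0.816 | 2.000 |
| 1 | 0.600 | 0.866 | 1.414 |
| 2 | 0.667 | 0.894 | 1.236 |
| 3 | 0.714 | 0.913 | 1.155 |
| 7 | 0.818 | 0.949 | 1.051 |

For example, take $d=2$ and $\rho=0.95$ in Theorem 3.3. Then $\kappa\approx4.524$, and with $\mu+L=2$ the parameters are

$$\alpha\approx1.452,\qquad(a_0,a_1,a_2)\approx(0.811,0.128,0.061),\qquad(c_0,c_1,c_2)\approx(0.641,0.244,0.116).$$

This two-step algorithm recovers every $k$-sparse signal when $\delta_{5k}\le0.637$. In contrast, (3.17) gives IHT with unit step a false fixed point as soon as $\delta\ge(\sqrt5-1)/2$, even when the restricted isometry property holds at every order.

### 4.2. Discussion of the results

The benefit of multi-step inertia depends on where it is applied. In the heavy-ball form, the threshold stays bounded however many terms are added. When the gradient point moves as well, each term raises the threshold over all models by exactly one. The weights in Theorem 3.3 are positive, so the inertial coefficients $\beta_j$ that achieve this are negative.

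The order of our restricted isometry condition grows with $d$, so the results do not supersede the order-$3k$ bound of [22] or the $\ell_1$ bound of [4]. For real sparse signals, the exact threshold at fixed $d$ and the exact heavy-ball threshold remain open. The rate $\rho_d$ is proved optimal only in the limit $d\to\infty$, and only over all closed models.
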